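# WHEN DOES A DUAL POLICY BREAK THE SAFETY PARADOX? EXACTLY ON HYPERBOLIC STATE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feasible dual policy iteration estimates a policy's feasibility function with the help of a dual policy that maximizes constraint violation under KL constraints. We ask on which state spaces this works. The setting is navigation on bounded-degree graphs with unknown dynamics, and the task is to estimate the constraint decay function to relative error $\epsilon$ at distance $L$ from a hazard. We prove two dichotomies. On-policy data achieve this with $\mathrm{poly}(L/\epsilon)$ rollouts if and only if the graphs are uniformly quasi-trees. With a violation-maximizing dual policy and a large KL budget, polynomially many rollouts suffice if and only if the graphs are uniformly Gromov hyperbolic. Otherwise, every estimator needs exponentially many. In particular, maximizing violation fails on the square grid, although other policies within the same KL budget succeed there.

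## 1 INTRODUCTION

Safe reinforcement learning relies on feasibility functions to judge long-term safety. One example is the constraint decay function (CDF) $\mathbb E[\gamma^N]$, where $N$ is the time of the first violation. Yang et al. (2026) argue that its relative estimation error grows as a policy becomes safer, and call this the safety paradox. Their remedy, feasible dual policy iteration (FDPI), gathers extra data with a dual policy that maximizes violation while staying close to the original, primal policy.

The remedy presumes that the dual policy's violations are informative about the primal policy's. However, three routes to the hazard are involved:

- the route that the primal policy usually takes;
- the route that the dual policy takes;
- the route of the primal policy's rare, early violations, which dominate its CDF.

Data come from the first two, while the estimate depends on the third. This raises our question: *on which state spaces is maximizing violation the right way to collect data?*

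We give an exact answer for navigation on graphs. The first route can be arbitrary, so it is guaranteed to pass near the third only when the graph resembles a tree. The second and third routes are both efficient, but for different costs. They are guaranteed to stay together only under negative curvature. We turn both observations into upper bounds and into lower bounds against all estimators. The resulting worst-case numbers of rollouts are as follows.

| State space | Primal data only | With the dual policy |
|---|---|---|
| Quasi-trees (trees, corridors of fixed width) | polynomial | polynomial |
| Other hyperbolic classes (ringed trees) | exponential | polynomial |
| Non-hyperbolic classes (square grids) | exponential | exponential |

## 2 RELATED WORK

**Estimating small values** Yang et al. (2026) bound the relative error of the Monte Carlo CDF estimate from above. They give no lower bound and no estimation guarantee for the dual policy. The closest positive result is that of Cheng & Weare (2024), who show that least-squares temporal difference (TD) learning can have polynomial relative asymptotic variance for rare events. They assume that the starting distribution covers every state. Cheikhi & Russo (2023) compare the asymptotic variances of TD and Monte Carlo on a given chain. Off-policy evaluation bounds typically assume coverage (Xie et al., 2019). We use a single starting state and characterize when coverage follows from the objective of the data-collecting policy. Glasserman & Wang (1997) show that importance sampling aimed at the likeliest route to a rare event can fail. Our negative results hold for every estimator.

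**Coarse geometry** Hyperbolicity is due to Gromov (1987), and the bottleneck characterization of quasi-trees to Manning (2005). Our two geometric lemmas are versions of known facts. One is the Morse lemma (Bridson & Haefliger, 1999; Gouëzel & Shchur, 2019). The other is the existence of short detours in non-hyperbolic spaces (Bonk, 1996; Hume & Mackay, 2019). The principle that killed random walks on hyperbolic graphs follow geodesics goes back to Ancona (1987). Our contribution is the equivalence between these geometric properties and sample complexity.

## 3 PROBLEM STATEMENT

### 3.1 PRIMAL AND DUAL POLICIES

Fix a discount factor $\gamma\in(0,1)$, a degree bound $\Delta\ge5$, and a small $\kappa>0$. The states are the vertices of a finite connected undirected graph $\Gamma$ with distance $d$ and degrees at most $\Delta$. There is an initial state $o$ and a violating state $z$, with $L=d(o,z)\ge1$.

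At a state $x$, the agent either waits or attempts a move to a neighbor $y$. The attempt succeeds with unknown probability $s(x,y)\in[\kappa,1]$, and otherwise the agent stays at $x$. A *rollout* records states and actions from $o$ until the time $N$ at which $z$ is first reached. The CDF of a policy is $F(x)=\mathbb E_x[\gamma^N]$, and its action values are

$$G(x,y)=\gamma\big[s(x,y)F(y)+(1-s(x,y))F(x)\big],\qquad G(x,\mathrm{wait})=\gamma F(x).$$

A *primal policy* $\pi_{\rm p}$ is any stationary policy that gives every action probability at least $\kappa$. Its CDF is $F_{\rm p}$.

**Definition 1** (Dual policy). *Let*

$$\mathcal K_x=\{\mu:\ D_{\rm KL}(\mu\|\pi_{\rm p}(\cdot|x))\le\delta,\ \ D_{\rm KL}(\pi_{\rm p}(\cdot|x)\|\mu)\le\delta\}.$$

*The dual policy $\pi_{\rm d}$ attains the maximum in the Bellman equation*

$$F_{\rm d}(x)=\max_{\mu\in\mathcal K_x}\sum_u\mu(u)G_{\rm d}(x,u)\quad(x\ne z),\qquad F_{\rm d}(z)=1.$$

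This is the exact solution of FDPI's dual problem, with both KL constraints imposed at every state. It is unique by Lemma 6.

**Definition 2** (Sample complexity). *For $\epsilon\in(0,1/2]$, let $K_{\rm p}(\Gamma,L,\epsilon)$ be the least $K$ with the following property. For every $o,z$ at distance $L$ and every $\pi_{\rm p}$, some estimator using $K$ independent primal rollouts satisfies*

$$P\big(|\hat F/F_{\rm p}(o)-1|\le\epsilon\big)\ge3/4\quad\text{for every }s.$$

*Define $K_{\rm d}(\Gamma,L,\epsilon)$ in the same way, with $K$ primal and $K$ dual rollouts.*

The estimator knows $\Gamma,o,z,\pi_{\rm p}$. It sees the dual policy only through rollouts, since the exact probabilities of $\pi_{\rm d}$ are functions of the unknown $s$. Each rollout contains one violation, so $K$ also counts violating samples.

### 3.2 GEOMETRY OF THE STATE SPACE

A *walk* is a sequence of vertices in which consecutive terms are equal or adjacent. A *geodesic* is a shortest path.

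**Definition 3.** *The bottleneck constant $W$ is the largest distance from a vertex of a geodesic to a walk joining the endpoints of that geodesic. The hyperbolicity constant $H$ is the largest distance from a vertex on one side of a geodesic triangle to the union of the other two sides.*

Clearly $H\le W$. A class of graphs consists of *uniform quasi-trees* if $W$ is bounded on it, and is *uniformly hyperbolic* if $H$ is bounded on it.

**Assumption 1.** *We have $\kappa\le\kappa_0(\gamma,\Delta)$ and $\delta_0(\gamma,\Delta,\kappa)\le\delta<\infty$, for thresholds fixed in the appendix.*

The first condition makes the class of policies rich enough for the lower bounds. The second lets the dual policy steer. Throughout, $C$ denotes constants that depend only on $\gamma,\Delta,\kappa,\delta$.

## 4 GEOMETRY OF THE SAFETY PARADOX

The upper bounds use the *plug-in estimator*. Let $\hat s(x,y)$ be the observed success frequency, clipped to $[\kappa,1]$, or $\kappa$ if the move was never attempted. Output the CDF of $\pi_{\rm p}$ under $\hat s$. No importance weights are needed.

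### 4.1 WHEN A DUAL POLICY IS NEEDED

**Theorem 1.** *Under Assumption 1, every graph satisfies*

$$K_{\rm p}(\Gamma,L,\epsilon)\le e^{CW}(L/\epsilon)^C.$$

*Conversely, $K_{\rm p}(\Gamma,L,1/2)\ge e^L/2$ for every positive multiple $L$ of $4$ with $L\le2W$.*

*Proof Sketch.* The walks that carry the CDF lie near a geodesic, and every rollout passes within $W$ of each vertex of that geodesic. For the converse, we construct a policy that almost always bypasses a ball, although its CDF is dominated by a fast lane through the ball. Complete proofs are in Appendices A.4 and A.5. □

**Remark** On a path, $W=0$. Yet $N$ is a sum of $L$ independent passage times, each equal to $1$ and to $2$ with probability at least $\kappa^3$. The relative variance of $\gamma^N$ is therefore exponential in $L$. In this case the difficulty belongs to the Monte Carlo estimator, and Theorem 1 removes it using the same data.

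### 4.2 WHEN A DUAL POLICY IS ENOUGH

**Theorem 2.** *Under Assumption 1, every graph satisfies*

$$K_{\rm d}(\Gamma,L,\epsilon)\le e^{CH}(L/\epsilon)^C.$$

*Conversely, if $H\ge2$, then $K_{\rm d}(\Gamma,L,1/2)\ge e^L/C$ for $L=4\lfloor H/2\rfloor$. On the $m\times m$ grid, this lower bound holds for every positive multiple $L$ of $4$ below $m$.*

*Proof Sketch.* A supermartingale shows that typical dual rollouts are quasi-geodesics, so the Morse lemma keeps them near the walks that carry the CDF. For the converse, a fat triangle supplies a short bypass. We make that bypass the easiest route, and let the primal policy brake on it. Both policies then miss the fast lane. Complete proofs are in Appendices A.4 and A.5. □

The two theorems immediately give the characterization.

**Corollary 1.** *Under Assumption 1, consider any class of graphs with degrees at most $\Delta$.*

1. *$K_{\rm p}$ is bounded on the class by a polynomial in $L/\epsilon$ if and only if the class consists of uniform quasi-trees.*
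2. *$K_{\rm d}$ is so bounded if and only if the class is uniformly hyperbolic.*

*When either condition fails, the corresponding worst-case complexity is at least $e^L/C$ for infinitely many $L$.*

The conditions differ. A *ringed tree* is a complete binary tree whose levels are joined into cycles. Ringed trees are uniformly hyperbolic (Chen et al., 2013). At depth $m$, a geodesic between antipodal leaves has length at most $2m$, so it must climb to level $O(\log m)$. The bottom ring joins the same leaves, giving $W\ge m-O(\log m)$. On this class the dual policy brings an exponential improvement.

**Remark** The lower bounds hold even for estimation within a factor of $2^L$. Moreover, dual rollouts have expected length $O(L)$ on every graph (Lemma 7). Thus the dual policy always makes violations plentiful, but those violations can carry almost no information about the primal CDF.

## 5 COVERAGE IN PLACE OF VIOLATION

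The failure on grids comes from the dual objective. The KL budget itself allows efficient estimation.

**Theorem 3.** *Under Assumption 1, let $M$ be the number of states within distance $C(L+\ln(1/\epsilon))$ of $o$. There are policies that obey both KL constraints and do not depend on $s$, from which $M(L/\epsilon)^C$ rollouts give relative error at most $\epsilon$ with probability at least $3/4$.*

*Proof Sketch.* Steer toward each relevant state in turn. The complete proof is in Appendix A.6. □

On grids of fixed dimension, with or without obstacles, this number is polynomial in $L/\epsilon$.

## 6 CONCLUSION

In the worst case, a dual policy is unnecessary exactly on quasi-trees, and maximizing violation is sufficient exactly on hyperbolic graphs. In flat spaces, a coverage objective can be exponentially better.

These results concern tabular dynamics, one hazard, and a converged dual policy. They do not account for data gathered while the dual policy is still learning. Theorem 1 counts rollouts, which may be long. Our constants are large, and we make no claim about the hyperparameters used in FDPI's experiments.

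# A PROOFS

Write $\lambda=\ln(1/\gamma)$. Since $L/\epsilon\ge2$, constant factors can be absorbed into $(L/\epsilon)^C$. A walk $(y_i)$ is an *$(A,B)$-quasi-geodesic* if $j-i\le A\,d(y_i,y_j)+B$ for all $i<j$.

## A.1 GEOMETRIC LEMMAS

**Lemma 1** (Morse lemma). *An $(A,B)$-quasi-geodesic is within Hausdorff distance $C_A(H+B+1)$ of any geodesic joining its endpoints, where $C_A$ depends only on $A$.*

*Proof.* Let $R=\lceil B\rceil+H+1$. If a walk has length at most $2^mR$, then every vertex of a geodesic joining its endpoints is within $mH+R$ of it. This follows by induction on $m$, halving the walk and applying the definition of $H$.

Let $p$ be a vertex of the geodesic farthest from the quasi-geodesic, at distance $r$. On each side of $p$, take the geodesic vertex at distance $2r$, or the endpoint if it is nearer. Connect these two vertices to their nearest points on the quasi-geodesic, and join those points along it. The resulting walk has length at most $(6A+2)r+B$ and stays at distance at least $r$ from $p$. Hence

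$$r/R\le2+\log_2\big((6A+2)r/R+1\big),$$

which bounds $r/R$ in terms of $A$.

Now fix $y_t$. Every geodesic vertex is within $r$ of the part of the walk up to $t$ or the part from $t$ on. Moving along the geodesic, we find $i\le t\le j$ such that $y_i,y_j$ are within $r$ of equal or adjacent geodesic vertices. Thus $j-i\le A(2r+1)+B$, and $y_t$ is within $A(2r+1)+B+r$ of the geodesic. □

For $k\ge1$, a *$k$-detour* is a geodesic $g_0,\dots,g_{4k}$ together with a simple path $\eta$ from $g_0$ to $g_{4k}$ that stays at distance at least $2k$ from $g_{2k}$. It is *short* if $\eta$ has length at most $100k$.

**Lemma 2.** *There is a $k$-detour whenever $2k\le W$. There is a short one for $k=\lfloor H/2\rfloor\ge1$, and in the $m\times m$ grid whenever $4k<m$.*

*Proof.* Suppose a walk joins the ends of a geodesic and stays at distance at least $2k$ from a vertex $p$ of it. Trim the geodesic to radius $2k$ about $p$, extend the walk along the removed parts, and erase loops. This proves the first claim. In a grid, use the middle row and the upper half of the boundary of a square of side $4k$.

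For the remaining claim, take a triangle $abv$ and $p\in[a,b]$ at distance $H$ from $Y=[a,v]\cup[v,b]$. Let $a_1\in[a,p]$ be at distance $\min\{2H,d(a,p)\}$ from $p$, and let $a_2\in Y$ be nearest to $a_1$. A geodesic from $a_1$ to $a_2$ has length at most $H$ and stays at distance at least $H$ from $p$. Define $b_1,b_2$ likewise. Then $d(a_2,p)\le3H$ and $d(a_2,b_2)\le6H$.

Form a triangle $a_2b_2v$ whose two sides at $v$ lie in $Y$. Let $y\in[a_2,v]$ be at distance $\min\{7H+1,d(a_2,v)\}$ from $a_2$. If $y=v$, set $y'=v$. Otherwise $d(y,[a_2,b_2])>H$, so some $y'\in[b_2,v]$ is within $H$ of $y$, and also $d(y,p)>4H$. In both cases $d(y',b_2)\le14H+1$.

The walk through $a_1,a_2,y,y',b_2,b_1$ therefore has length at most $24H+2$ and stays at distance at least $H$ from $p$. Trimming adds at most $4H-4k$. Since $H\le2k+1$, the total is at most $52k+30\le100k$. □

## A.2 WALKS THAT CARRY THE CDF

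Let $\alpha=\ln(1/(\gamma\kappa^2))$, $A=2\alpha/\lambda$, $B=C_0\ln(L/\epsilon)$, and $n=AL+B$. Let $\Omega$ be the set of $(A,B)$-quasi-geodesics from $o$ that end at their first visit to $z$. They have length at most $n$. Let $T$ be the set of states other than $z$ that they visit.

**Lemma 3.** *For a large enough constant $C_0$, every $s$ and $\pi_{\rm p}$ satisfy $\mathbb E_o[\gamma^N;\Omega]\ge(1-\epsilon/8)F_{\rm p}(o)$.*

*Proof.* Adjacent states satisfy $F_{\rm p}(x)\ge\gamma\kappa^2F_{\rm p}(y)$. Hence $F_{\rm p}(y)\le e^{\alpha d(x,y)}F_{\rm p}(x)$ for all $x,y$.

Let $Q$ be the law of a primal rollout reweighted by $\gamma^N/F_{\rm p}(o)$. Then $Q(N>n)\le\gamma^ne^{\alpha L}\le\gamma^B$. Let $E_{i,m}$ be the event that $N\ge i+m$ and $d(x_i,x_{i+m})\le m/A$. By the Markov property,

$$Q(E_{i,m})=\frac{\mathbb E[\gamma^{i+m}F_{\rm p}(x_{i+m});E_{i,m}]}{F_{\rm p}(o)}\le\gamma^me^{\alpha m/A}\,\frac{\mathbb E[\gamma^iF_{\rm p}(x_i);N\ge i]}{F_{\rm p}(o)}\le\gamma^{m/2}.$$

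A rollout outside $\Omega$ has $N>n$, or lies in some $E_{i,m}$ with $i\le n$ and $m>B$. Therefore

$$Q(\Omega^c)\le\gamma^B+\frac{(n+1)\gamma^{B/2}}{1-\sqrt\gamma}\le\frac\epsilon8$$

for large $C_0$. □

**Lemma 4.** *Suppose the data consist of independent batches. Suppose also that each batch attempts any given move out of any given state of $T$ with probability at least $q$. Then $(L/\epsilon)^C/q$ batches give the plug-in estimator relative error at most $\epsilon$ with probability at least $3/4$.*

*Proof.* Put $\xi=\kappa\epsilon/(4n)$. Realize the outcomes of successive attempts of each move as an i.i.d. Bernoulli sequence. By Hoeffding's inequality, the probability that some initial segment of length at least $m$ has its mean off by more than $\xi$ is at most $2e^{-2m\xi^2}/(1-e^{-2\xi^2})$. With at least $2m/q$ batches, a given move out of $T$ is attempted fewer than $m$ times with probability at most $e^{-m/4}$.

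There are at most $\Delta^{n+2}$ such moves. Taking $m=(L/\epsilon)^C$, we have $|\hat s-s|\le\xi$ on all of them with probability at least $3/4$.

On that event, every primal transition probability out of $T$ has relative error at most $\xi/\kappa$. This includes the probability of staying, which is at least $\kappa$. The weight of each walk in $\Omega$ thus changes by a factor in $[1-\epsilon/4,e^{\epsilon/4}]$. Applying Lemma 3 to both $s$ and $\hat s$ gives

$$(1-\epsilon/8)(1-\epsilon/4)\le\frac{\hat F}{F_{\rm p}(o)}\le\frac{e^{\epsilon/4}}{1-\epsilon/8},$$

and both ends lie in $[1-\epsilon,1+\epsilon]$. □

**Lemma 5.** *Suppose a policy gives every action probability at least $\kappa'$. Suppose also that, with probability at least $1/2$, its rollout passes within $r_1$ of every vertex of a fixed geodesic from $o$ to $z$. Then its rollouts satisfy the hypothesis of Lemma 4 with*

$$q=(\kappa\kappa')^{C(r_1+H+\ln(L/\epsilon))}.$$

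*Proof.* Let $r=r_1+C_A(H+B+1)$ and $\ell=\lfloor Ar+B\rfloor+1$. Take $x=y_t\in T$ on a walk in $\Omega$. If $t\le\ell$, the policy can reach $x$ by making the moves of that walk.

Otherwise let $y=y_{t-\ell}$. More than $Ar+B$ steps of the walk remain after $y$, so $d(y,z)>r$. By Lemma 1, the rollout enters the ball of radius $r$ about $y$ with probability at least $1/2$. From there it can reach $y$ inside the ball, and then follow the walk to $x$, without meeting $z$.

In both cases, any given move out of $x$ is attempted with probability at least $\frac12(\kappa\kappa')^{r+\ell+1}$. □

## A.3 PROPERTIES OF THE DUAL POLICY

**Lemma 6.** *Every $\mu\in\mathcal K_x$ gives each action probability at least $\kappa_{\rm d}=\exp(-(\delta+\ln(\Delta+1))/\kappa)$. If two environments with the same primal policy satisfy*

$$\max_u|G_{\rm d}(x,u)-G'_{\rm d}(x,u)|\le\zeta F_{\rm d}(x),$$

*then any respective maximizers $\mu,\mu'$ at $x$ satisfy $\|\mu-\mu'\|_1\le C\sqrt\zeta$.*

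*Proof.* Write $\pi=\pi_{\rm p}(\cdot|x)$. The second KL constraint gives $\pi(u)\ln(1/\mu(u))\le\delta+\ln(\Delta+1)$, proving the first claim.

Both divergences are $\kappa$-strongly convex in $\mu$. At $\bar\mu=(\mu+\mu')/2$, they are therefore at most $\delta-\theta$, where $\theta=\kappa\|\mu-\mu'\|_2^2/8\le1/4$.

Let $\phi=G_{\rm d}(x,\cdot)/F_{\rm d}(x)$, and let $e_*$ be the point mass at an action maximizing $\phi$. Put $t=\theta/(2+\ln(1/\kappa))$ and $\nu=(1-t)\bar\mu+te_*$. Passing from $\bar\mu$ to $\nu$ raises the two divergences by at most $t\ln(1/\kappa)$ and $-\ln(1-t)\le2t$, respectively. Thus $\nu\in\mathcal K_x$.

We have $\phi\cdot\mu=1$, and optimality of $\mu'$ gives $\phi\cdot\mu'\ge1-2\zeta$. Since $\phi(\mathrm{wait})=\gamma$ and $\max\phi\ge1$,

$$1\ge\phi\cdot\nu=\phi\cdot\bar\mu+t(\max\phi-\phi\cdot\bar\mu)\ge1-\zeta+t\kappa_{\rm d}(1-\gamma).$$

Hence $t\le C\zeta$, which proves the claim. □

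Let $V=-\ln F_{\rm d}$, and define the *cost* of a move by

$$c(x,y)=\ln\frac{1-\gamma+\gamma s(x,y)}{\gamma s(x,y)}\in[\lambda,\bar c],\qquad\bar c=\ln\frac1{\gamma\kappa}.$$

Let $S_t$ be the total cost of the successful moves made by time $t$.

**Lemma 7.** *If $\delta_0$ is large enough, the following hold.*

1. *Adjacent states satisfy $V(x)-V(y)\le2c(x,y)$.*
2. *Under $\pi_{\rm d}$, the process $\exp(S_t/2+V(x_t))$, stopped at $N$, is a supermartingale.*
3. *Under $\pi_{\rm d}$, $\mathbb E_o[N]\le CL$.*

*Proof.* Let $\omega=e^{-\delta}$. For $\delta\ge\ln(1/\kappa)$, mixing any point mass with weight $\omega$ of $\pi_{\rm p}(\cdot|x)$ gives an element of $\mathcal K_x$. Hence

$$F_{\rm d}(x)\ge(1-\omega)\max_uG_{\rm d}(x,u).\tag{1}$$

With $R=c(x,y)+V(y)-V(x)$, direct substitution gives

$$G_{\rm d}(x,y)/F_{\rm d}(x)-1=(1-\gamma+\gamma s(x,y))(e^{-R}-1).\tag{2}$$

By (1) and (2), $e^{-R}\le1+\omega/((1-\omega)(1-\gamma))\le1/\gamma$ for small $\omega$. Thus $R\ge-\lambda$, proving part 1. The case $x=z$ is trivial because $V(z)=0\le V(y)$.

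Let $\beta=(1-\gamma)(1-\gamma^{1/4})$. Call an action *bad* if $G_{\rm d}(x,u)<(1-\beta)F_{\rm d}(x)$. Waiting is bad. By (1) and Markov's inequality applied to $\max G_{\rm d}-G_{\rm d}$, bad actions have total probability at most $\omega/\beta$.

For any other action, (2) gives $R\le\lambda/4$. Its success multiplies the process by $e^{R-c/2}\le\gamma^{1/4}$. By part 1, any successful move multiplies the process by at most $e^{3\bar c}$, and staying leaves it unchanged. The expected multiplier is at most

$$1-(1-\omega/\beta)\kappa(1-\gamma^{1/4})+(\omega/\beta)e^{3\bar c},$$

which is at most $1$ for small $\omega$. This proves part 2.

Fatou's lemma and Jensen's inequality now give $\mathbb E[S_N]\le2V(o)\le4\bar cL$. Each step adds expected cost at least $\lambda\kappa\kappa_{\rm d}$, proving part 3. □

## A.4 UPPER BOUNDS IN THEOREMS 1 AND 2

A primal rollout is a walk from $o$ to $z$, so it passes within $W$ of every vertex of a geodesic between them. Lemmas 4 and 5, with $r_1=W$, $\kappa'=\kappa$ and $H\le W$, give the upper bound in Theorem 1.

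For Theorem 2, let $y_i$ be the position of a dual rollout after its $i$th successful move. Fix $i$ and $\theta>0$. Apply the maximal inequality to the supermartingale of Lemma 7, starting from that move. With probability at least $1-e^{-\theta}$, all $j>i$ satisfy

$$\lambda(j-i)/2\le V(y_i)-V(y_j)+\theta\le2\bar c\,d(y_i,y_j)+\theta.$$

The case $i=0$ bounds the number of moves by $n'=(4\bar cL+2\theta)/\lambda$. Choose $\theta=C\ln(2L)$ so that $(n'+1)e^{-\theta}\le1/2$. By a union bound over $i\le n'$, the walk $(y_i)$ is a $(4\bar c/\lambda,2\theta/\lambda)$-quasi-geodesic with probability at least $1/2$.

By Lemma 1, Lemma 5 applies with $r_1=C(H+\ln(2L))$ and $\kappa'=\kappa_{\rm d}$. Lemma 4 completes the proof. □

## A.5 LOWER BOUNDS IN THEOREMS 1 AND 2

**Step 1: Two environments.** Define $b$, $\sigma\in(0,1)$, $\Lambda$ and $\kappa_0$ by

$$b=\ln\frac{1-\gamma+\gamma\sigma}{\gamma\sigma}=1600\lambda+40,\qquad\Lambda=\frac{2000\Delta^5}{\gamma^4\sigma^2(1-\gamma)^4},\qquad\kappa_0=\Lambda^{-2}.$$

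Take a $k$-detour from Lemma 2. Set $o=g_0$, $z=g_{4k}$, $L=4k$, and $\rho(x)=d(x,g_{2k})$. The *core* is $U=\{\rho\le k\}$. The *lane* consists of the moves $(g_i,g_{i+1})$ with $k\le i<3k$, all inside $U$.

Let $s=1$ on the forward moves of $\eta$ and $s=\sigma$ elsewhere. Let $s'$ equal $s$, except that $s'=\kappa$ on the lane. For adjacent states, put

$$P(x,y)=\begin{cases}\sigma/2&\text{on the lane},\\ \Lambda^{-2}&\text{off the lane, if }\rho(y)<\rho(x),\\ \Lambda^{-1}&\text{otherwise}.\end{cases}$$

In both environments, use $\pi_{\rm p}(y|x)=P(x,y)/s(x,y)$ and wait with the remaining probability. That probability is at least $1/2-\Delta/(\sigma\Lambda)\ge1/4$, so this is a valid primal policy.

**Step 2: The CDFs are far apart.** Following the geodesic without pause gives

$$F_{\rm p}(o)\ge\gamma^{4k}(\sigma/2)^{2k}\Lambda^{-3k}.$$

Under $s'$, every move occurs with probability at most $1/\Lambda$. Thus $(1-\gamma)F'_{\rm p}(x)\le(\Delta/\Lambda)\max_{y\sim x}F'_{\rm p}(y)$ for $x\ne z$. Iterating gives $F'_{\rm p}(o)\le(\Delta/((1-\gamma)\Lambda))^{4k}$. Consequently,

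$$F_{\rm p}(o)/F'_{\rm p}(o)\ge(500\Delta)^k>4^L.$$

An estimator that is accurate within a factor $2^L$ with probability $3/4$ therefore distinguishes $s$ from $s'$. This requires the two laws of the data to have total variation distance at least $1/2$.

**Step 3: Primal rollouts miss the core.** Until it reaches $U\cup\{z\}$, the primal chain agrees with the chain defined by $P$ without the lane rule. That chain is reversible, with vertex weights $\Lambda^{\rho(x)}$ and edge conductances $\Lambda^{\min\{\rho(x),\rho(y)\}-1}$.

Write $\tau$ for hitting times and $\tau_o^+$ for the return time to $o$. Decompose the chain into excursions from $o$. Escape probabilities equal effective conductances divided by the weight of $o$ (Lyons & Peres, 2016, Chapter 2), so

$$P_o(\tau_U<\tau_z)\le\frac{P_o(\tau_U<\tau_o^+)}{P_o(\tau_z<\tau_o^+)}=C_{\rm eff}(o,U)\,R_{\rm eff}(o,z).$$

At most $\Delta^{j+1}$ edges have smaller $\rho$-value equal to $j$. The cut around $U$ gives $C_{\rm eff}(o,U)\le\Delta^{k+1}\Lambda^{k-1}$. The simple path $\eta$ gives

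$$R_{\rm eff}(o,z)\le\sum_{j\ge2k}\Delta^{j+1}\Lambda^{1-j}\le2\Delta^{2k+1}\Lambda^{1-2k}.$$

The product is at most $(2\Delta^5/\Lambda)^k\le e^{-L}$.

The environments agree outside $U$, so the laws of one primal rollout are within $e^{-L}$ in total variation. Step 2 forces $Ke^{-L}\ge1/2$. This proves the lower bound in Theorem 1.

**Step 4: The dual policies nearly agree near the detour.** From now on, take the detour to be short. Let $f(x)=\exp(-b\max\{2k-\rho(x),0\})$.

In either environment, moves out of $\{\rho<2k\}$ cost at least $b$. Hence $f(x)\ge e^{-c(x,y)}f(y)$ for every move. Equivalently, $f(x)\ge\gamma[s(x,y)f(y)+(1-s(x,y))f(x)]$, and likewise for $s'$. Since $f(z)=1$, the function $f$ is a supersolution of both dual Bellman equations. It follows that $F_{\rm d},F'_{\rm d}\le e^{-bk}$ on $U$.

The two Bellman operators agree outside $U$ and are $\gamma$-contractions, so

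$$\|F_{\rm d}-F'_{\rm d}\|_\infty\le e^{-bk}.$$

Let $Z=\{x:d(x,\eta)\le k/4\}$, which is disjoint from $U$. Under $s$, apply Lemma 7(1) along a shortest path to $\eta$ and then along $\eta$. This gives $V(x)\le bk/2+200k\lambda$ on $Z$. Lemma 6, with $\zeta=e^{200k\lambda-bk/2}$, yields

$$\|\pi_{\rm d}(\cdot|x)-\pi'_{\rm d}(\cdot|x)\|_1\le Ce^{-10k}\qquad(x\in Z\setminus\{z\}).\tag{3}$$

**Step 5: Dual rollouts stay near the detour.** Under $s$, we have $V(o)\le200k\lambda$. Leaving $Z$ takes more than $k/4$ moves of cost $b$. By Lemma 7(2) and the maximal inequality, this has probability at most $e^{200k\lambda-bk/8}=e^{-5k}$.

Couple the dual rollouts in the two environments maximally at each step. By (3) and Lemma 7(3), they differ with probability at most

$$e^{-5k}+CLe^{-10k}\le Ce^{-L}.$$

Together with Step 3, the laws of $K$ primal and $K$ dual rollouts are within $CKe^{-L}$ in total variation. Step 2 gives the lower bounds in Theorem 2. □

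## A.6 PROOF OF THEOREM 3

Every $x\in T$ is connected to $o$ in $\Gamma\setminus\{z\}$. At each other state of that component, choose a *preferred* move that decreases the distance to $x$ within the component. Define $\pi^x$ to attempt that move with probability $1-\omega$ and to follow $\pi_{\rm p}$ otherwise, where $\omega=e^{-\delta}$. At $x$, and outside the component, it follows $\pi_{\rm p}$. This policy obeys both KL constraints, as in Lemma 7.

Before $x$ is reached, each successful move is non-preferred with conditional probability at most $\omega'=\omega/((1-\omega)\kappa)$. Enlarge $\delta_0$ so that $\omega'\le1/(4\Delta)$.

By the gambler's ruin bound, the distance to $x$ regains its previous value after a preferred move with probability at most $\omega'/(1-\omega')$. Thus, after leaving a state, the agent returns to it before reaching $x$ with probability at most $1/2$. The expected number of moves out of any one state is therefore at most $2$. Since $z$ has at most $\Delta$ neighbors, the agent reaches $z$ before $x$ with probability at most $2\Delta\omega'\le1/2$.

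Let a batch contain one rollout of $\pi^x$ for each $x\in T$. Each rollout may be stopped one step after reaching its target. Lemma 4 applies with $q=\kappa/2$. Finally, $T$ lies within distance $n\le C(L+\ln(1/\epsilon))$ of $o$, so a batch has at most $M$ rollouts. □
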